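# Personalized Privacy Accounting for Jointly Owned Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** When every record has one owner, a private query engine can charge each user only for the queries that touch their data. Join results have several owners, and then this accounting breaks down: a decision about one user changes the charges of others. We show how to restore it for select-join-aggregate (SJA) queries with non-negative values. Up to noise that does not grow with the number of queries, each answer lies between the true sum and the sum of the values whose owners are all within their allowances. This holds however many other users exceed theirs.

For a workload fixed in advance, we obtain this under pure personalized differential privacy, for any number of owners per value, with twice the noise of the single-owner case. For an unbounded sequence of adaptive queries, we obtain it under personalized zero-concentrated differential privacy. With allowance $\tau$, privacy parameter $\rho\le 1$ and at most $\ell$ owners per value, the noise scale is $O(\ell\tau/\rho)$, which is optimal for constant $\ell$ and $\rho$. For $\ell\le2$ it improves to $O(\tau\sqrt{\ln(e/\rho)/\rho})$, which is optimal up to a factor $O(\sqrt{\ln(e/\rho)})$.

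## 1 INTRODUCTION

Under user-level differential privacy (DP), an SJA query is described by a table $\mathbf I$, in which each set $S$ of users jointly owns a value $\mathbf I(S)\ge0$. The query result is $\mathrm{Sum}(\mathbf I)=\sum_S\mathbf I(S)$. For example, a sale belongs to a customer and a supplier, and a triangle belongs to three nodes.

Sun, Dong, Qiu and Yi [21] studied this problem under *personalized differential privacy (PDP)*, where user $u$ has a privacy parameter $\Phi(u)$. They use a linear program (LP) to truncate $\mathbf I$ to a table $\mathbf I_{\boldsymbol\tau}$ in which each $u$ contributes at most $\boldsymbol\tau(u)$. Their error is within logarithmic factors of the minimum over $\boldsymbol\tau$ of
$$\mathrm{Error}(\mathbf I,\boldsymbol\tau)=\mathrm{Sum}(\mathbf I)-\mathrm{Sum}(\mathbf I_{\boldsymbol\tau})+\max_u\frac{\boldsymbol\tau(u)}{\Phi(u)}.\tag{1}$$

**Many queries.** A database is rarely queried once. For $T$ queries, such as the groups of a group-by, [21] divides every privacy parameter by $T$. Each user thus pays for all queries, including those that do not involve them.

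With one owner per value, this waste is avoidable. We give each user an allowance, record what they have contributed so far, and stop counting them when the allowance runs out [10, 12]. The noise then depends on the allowance and not on $T$, and the system keeps running after some users have been retired.

The privacy proof relies on each user's account being independent of everyone else's data. With joint ownership it is not. Removing one user changes the accounts of their co-owners, which changes when those users are retired, which changes further accounts. Examples 4.1 and 5.1 show that this cascade can alter all $T$ answers.

**Our results.** We give mechanisms with the following guarantee. Call a value *covered* if the total contribution of each of its owners is within that owner's allowance. Each answer lies between the sum of its covered values and its true sum, up to noise with exponential tails.

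1. *Fixed workloads* (Section 4). With allowances $\boldsymbol\tau=\lambda\Phi$, we achieve $\Phi$-PDP with noise scale $2\lambda$, for any numbers of queries and owners. Consequently, each of the queries $\mathbf I_1,\dots,\mathbf I_T$ can be answered with the error bound that [21] proves for the single query $\mathbf I_1+\dots+\mathbf I_T$, up to a constant.
2. *Adaptive queries* (Section 5). Under personalized zero-concentrated DP (zCDP), we answer an unbounded sequence of adaptively chosen queries. The noise does not depend on the number of queries, the number of users, or the largest contribution. To our knowledge, this is the first per-user privacy filter that allows any number of owners per value.
3. *Two owners* (Section 6). If values have at most two owners, the same adaptive mechanism has a nearly optimal dependence on each user's privacy parameter.

The table gives the noise scales when all users have allowance $\tau$ and privacy parameter $\varepsilon\le1$ or $\rho\le1$, and values have at most $\ell$ owners. The lower bounds already hold for $\ell=1$ (Section 7.2).

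| Setting | Composition | This paper | Lower bound |
|---|---|---|---|
| Fixed, pure DP, any $\ell$ | $T\tau/\varepsilon$ | $2\tau/\varepsilon$ | $\Omega(\tau/\varepsilon)$ |
| Adaptive, zCDP, $\ell\le2$ | $O(\tau\sqrt{T/\rho})$ | $O(\tau\sqrt{\ln(e/\rho)/\rho})$ | $\Omega(\tau/\sqrt\rho)$ |
| Adaptive, zCDP, any $\ell$ | $O(\tau\sqrt{T/\rho})$ | $O(\ell\tau/\rho)$ | $\Omega(\tau/\sqrt\rho)$ |

We do not close the gap in the last row.

*Example 1.1.* Let $\Phi\equiv1$. A group-by query has $T-1$ ordinary groups, each containing $N\ge T$ unit values. All these values are owned by disjoint triples of users. The last group contains a unit value for every triple of $k$ further users. Under composition, (1) is at least $T$ on each ordinary group for every $\boldsymbol\tau$. Our mechanism with $\boldsymbol\tau\equiv1$ has expected error $2$ on each ordinary group, for all $T$ and $k$. □

Neither of our mechanisms tries to stop the cascade. For fixed workloads, we apply truncation to the log-likelihood of the output, which is a single number. For adaptive queries, we bound the total squared size of the cascade and design a release whose privacy cost is governed by that quantity.

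## 2 RELATED WORK

PDP was introduced in [15]. Truncation by linear programming goes back to [7, 16], was developed for SJA queries in R2T [8], and was personalized in [21]. For fixed workloads, Dong, Sun and Yi [9] improve on composition under $(\varepsilon,\delta)$-DP. They bound the $\ell_2$ error of the whole answer vector in terms of the largest user contribution. Raskhodnikova and Smith [20] give a vector-valued Lipschitz extension for degree lists.

Our first mechanism is an exponential mechanism [19]. Extending a score function by an LP appears in [3]. The closest idea is due to Borgs, Chayes, Smith and Zadik [4], who extend any pure DP mechanism from a promised set of inputs by extending its density and renormalizing. Their construction is not efficient in general, and it guarantees accuracy only when the entire input satisfies the promise. Our guarantee holds on every input, separately for each query.

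Per-user accounting is due to Ebadi, Sands and Schneider [10] for pure DP and to Feldman and Zrnic [12] for Rényi DP. Both assume one owner per record. For multi-owner data, Ganesh et al. [13] protect the contents of records while treating the ownership structure as fixed. Jain, Smith and Wagaman [14] enforce a degree bound on graph streams, but stop answering once too many nodes exceed it.

The closest work on the adaptive side is the randomized projection of Aden-Ali, Sealfon, Smith, Steinke and Ullman [1]. For simple graphs and uniform $(\varepsilon,\delta)$-DP, it enforces a target degree $D$ with an additive slack of $o(D)+\mathrm{polylog}(n)/\varepsilon^2$. It supports any downstream mechanism, and the authors note that it adapts to streams. For simple graphs with large $D$, it therefore already gives nearly optimal noise. They leave hypergraphs open. Our adaptive results are restricted to sums. In exchange they allow weights, repeated queries on the same owners, personalized parameters and any number of owners, with no dependence on $n$.

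Our prices follow the online primal-dual method [5]. Their analysis uses the non-expansiveness of proximal steps, in the spirit of [11, 17], and the standard entropy argument for diffusions. The release step is a squared-distance relative of the inverse sensitivity mechanism [2].

## 3 PRELIMINARIES

### 3.1 The Privacy Model

Let $\mathcal U$ be the user universe. A *table* $\mathbf I$ assigns a real value $\mathbf I(S)\ge0$ to each finite nonempty $S\subseteq\mathcal U$, and only finitely many values are nonzero. The *contribution* of $u$ is $\mathbf I[u]=\sum_{S\ni u}\mathbf I(S)$. Every SJA query with non-negative values turns a database into such a table [21, Section 6.1].

Two databases are *neighbors on $v$* if one is obtained from the other by deleting data owned, solely or jointly, by $v$. We use only one consequence of this. For every query, the table $\mathbf I$ of the larger database and the table $\mathbf I'$ of the smaller one satisfy
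$$\mathbf I'(S)\le\mathbf I(S)\text{ for all }S,\quad\text{with equality when }v\notin S.\tag{2}$$

For $\alpha>1$, the Rényi divergence is $D_\alpha(P\|P')=\frac1{\alpha-1}\ln\mathbb E_P[(P/P')^{\alpha-1}]$.

**Definition 3.1.** A mechanism satisfies *$\Phi$-PDP* if, for every $v$, its output distributions $P,P'$ on any two neighbors on $v$, in either order, satisfy $P\le e^{\Phi(v)}P'$. It satisfies *$\boldsymbol\rho$-zCDP* if they satisfy $D_\alpha(P\|P')\le\alpha\boldsymbol\rho(v)$ for all $\alpha>1$.

For an interactive mechanism, the output is the transcript, and the condition must hold for every analyst and every number of rounds.

### 3.2 Basic Facts

**Lemma 3.2** (Composition [15]). *Running a $\Phi_1$-PDP mechanism and a $\Phi_2$-PDP mechanism is $(\Phi_1+\Phi_2)$-PDP.*

Call two distributions *$\rho$-close* if $D_\alpha\le\alpha\rho$ in both directions for all $\alpha>1$.

**Lemma 3.3** (Bun and Steinke [6]). *If consecutive members of $P_0,\dots,P_k$ are $\rho$-close, then $P_0$ and $P_k$ are $k^2\rho$-close. Also, $\varepsilon$-DP implies $\frac{\varepsilon^2}2$-zCDP, and $\rho$-zCDP implies $(\rho+2\sqrt{\rho\ln(1/\delta)},\delta)$-DP for every $\delta\in(0,1)$.*

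We write $x_+=\max\{x,0\}$ and $x_-=\max\{-x,0\}$. As usual for continuous noise, we assume exact real arithmetic.

## 4 FIXED WORKLOADS

Let the queries have tables $\mathbf I_1,\dots,\mathbf I_T$, and let $\mathbf I=\sum_t\mathbf I_t$. Given allowances $\boldsymbol\tau$, call a tuple of tables $\mathbf x=(\mathbf x_1,\dots,\mathbf x_T)$ *feasible* if
$$0\le\mathbf x_t\le\mathbf I_t\ \text{ for all }t,\qquad\sum_t\mathbf x_t[u]\le\boldsymbol\tau(u)\ \text{ for all }u.$$
The maximum of $\sum_t\mathrm{Sum}(\mathbf x_t)$ over feasible $\mathbf x$ is the truncated sum $\mathrm{Sum}(\mathbf I_{\boldsymbol\tau})$ of [21]. One might take a maximizer and add noise to each $\mathrm{Sum}(\mathbf x_t)$. A well-known example (see [1]) shows why this fails.

*Example 4.1.* Let $T\ge3$ be odd and $\boldsymbol\tau\equiv1$. Let $\mathbf I_t$ consist of one unit value owned by $\{u_{t-1},u_t\}$. The unique maximizer keeps the odd queries. After deleting $u_0$ and $u_T$, the unique maximizer keeps the even queries. Two deletions change all $T$ answers. □

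So the optimal value of the LP is stable, but its solution is not. To use only the value, consider adding Laplace noise of scale $2\lambda$ to each true answer $q_t=\mathrm{Sum}(\mathbf I_t)$. Since $-|y-q|/2=\min\{y,q\}-y/2-q/2$, the output density at $\mathbf y\in\mathbb R^T$ is proportional to
$$\exp\Big(\tfrac1\lambda\big(F(\mathbf y)-\tfrac12\textstyle\sum_ty_t\big)\Big),\qquad F(\mathbf y)=\sum_t\min\{y_t,q_t\}.$$
For fixed $\mathbf y$, the quantity $F(\mathbf y)$ is a single monotone query on the database, and we can truncate it:
$$F_{\boldsymbol\tau}(\mathbf y)=\max_{\mathbf x\text{ feasible}}\ \sum_t\min\{y_t,\mathrm{Sum}(\mathbf x_t)\}.\tag{3}$$

> **Algorithm 1:** Likelihood Truncation
>
> **Input:** $\mathbf I_1,\dots,\mathbf I_T$, $\boldsymbol\tau$, $\lambda$
>
> **return** $\mathbf Y\in\mathbb R^T$ with density proportional to $\exp\big(\frac1\lambda(F_{\boldsymbol\tau}(\mathbf y)-\frac12\sum_ty_t)\big)$

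This function is integrable because $F_{\boldsymbol\tau}\le F$.

Call $S$ *covered* if $\mathbf I[u]\le\boldsymbol\tau(u)$ for all $u\in S$, and define
$$\mathrm{Loss}_t(\boldsymbol\tau)=\sum_{S\text{ not covered}}\mathbf I_t(S),\qquad\mathrm{Bias}(\boldsymbol\tau)=\mathrm{Sum}(\mathbf I)-\mathrm{Sum}(\mathbf I_{\boldsymbol\tau}).$$
Let $b_t(\boldsymbol\tau)=\min\{\mathrm{Loss}_t(\boldsymbol\tau),2\,\mathrm{Bias}(\boldsymbol\tau)\}$. This is non-increasing in $\boldsymbol\tau$.

**Theorem 4.2.** *If $\boldsymbol\tau\le\lambda\Phi$, then Algorithm 1 satisfies $\Phi$-PDP. On every database, for every $t$ and $r\ge0$,*
$$\Pr[Y_t>q_t+r]\le e^{-r/(2\lambda)},\qquad\Pr[Y_t<q_t-b_t(\boldsymbol\tau)-r]\le e^{-r/(2\lambda)}.$$

*Proof.* We begin with privacy. Let the primed tables come from a smaller neighbor on $v$. By (2), a tuple that is feasible for them is feasible for the unprimed tables.

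Conversely, take a tuple that is feasible for the unprimed tables, and set all its values owned by $v$ to zero. The result is feasible for the primed tables. The objective of (3) drops by at most $\sum_t\mathbf x_t[v]\le\boldsymbol\tau(v)$. Hence
$$F'_{\boldsymbol\tau}(\mathbf y)\le F_{\boldsymbol\tau}(\mathbf y)\le F'_{\boldsymbol\tau}(\mathbf y)+\boldsymbol\tau(v)\quad\text{for all }\mathbf y.\tag{4}$$
The ratio of the unnormalized densities thus lies in $[1,e^{\Phi(v)}]$, and so does the ratio of their integrals. The ratio of the densities lies in $[e^{-\Phi(v)},e^{\Phi(v)}]$.

For utility, condition on all coordinates other than $y_t$. When $y_t\ge q_t$, the objective of (3) does not depend on $y_t$. The conditional log-density has slope $-1/(2\lambda)$ there, which gives the upper tail.

Next, raise every covered value of a feasible $\mathbf x$ to its full size. This affects only the constraints of users with $\mathbf I[u]\le\boldsymbol\tau(u)$, which cannot be violated, and it does not lower the objective. So the maximum in (3) may be restricted to such $\mathbf x$, all of which have $\mathrm{Sum}(\mathbf x_t)\ge q_t-\mathrm{Loss}_t$. For $y_t\le q_t-\mathrm{Loss}_t$, the $t$-th term of (3) is then $y_t$ whatever $\mathbf x$ is. The log-density has slope $1/(2\lambda)$ there, so
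$$\Pr[Y_t<q_t-\mathrm{Loss}_t-r]\le e^{-r/(2\lambda)}.$$

Finally, substituting a maximizer of $\sum_t\mathrm{Sum}(\mathbf x_t)$ into (3) shows that $F-\mathrm{Bias}\le F_{\boldsymbol\tau}\le F$. The conditional density is therefore at most $e^{\mathrm{Bias}/\lambda}$ times the Laplace density with center $q_t$ and scale $2\lambda$. This gives $\Pr[Y_t<q_t-2\,\mathrm{Bias}-r]\le e^{-r/(2\lambda)}$. □

**Choosing the allowances.** We search for $\boldsymbol\tau$ by the race of [8, 21]. Suppose $\Phi$ takes values in $[\varepsilon_{\min},\varepsilon_{\max}]$, and let $B\ge1$ be a public parameter. Set $m=1+\lceil\log_2(B\varepsilon_{\max}/\varepsilon_{\min})\rceil$ and $\lambda_i=2^i/\varepsilon_{\max}$ for $0\le i<m$. Let $\mathbf Y^i$ be the output of Algorithm 1 with allowances $\lambda_i\Phi$ and parameter $m\lambda_i$. For each $t$, return
$$\tilde q_t=\max\Big\{0,\ \max_i\,(Y_t^i-r_i)\Big\},\qquad r_i=2m\lambda_i\ln\frac{2m}\beta.$$

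**Corollary 4.3.** *This mechanism satisfies $\Phi$-PDP. If $\mathbf I[u]\le B$ for all $u$, then for each $t$, with probability at least $1-\beta$,*
$$|\tilde q_t-q_t|\le\min_{\boldsymbol\tau}\Big(b_t(\boldsymbol\tau)+8m\ln\frac{2m}\beta\cdot\max_u\frac{\boldsymbol\tau(u)}{\Phi(u)}\Big),$$
*where $\boldsymbol\tau$ ranges over non-negative integer allowances.*

*Proof.* Each run is $(\Phi/m)$-PDP, so privacy follows from Lemma 3.2. By Theorem 4.2 and a union bound, with probability at least $1-\beta$ we have
$$q_t-b_t(\lambda_i\Phi)-2r_i\le Y^i_t-r_i\le q_t\quad\text{for all }i.$$
Given $\boldsymbol\tau\ne0$, let $\lambda=\max_u\boldsymbol\tau(u)/\Phi(u)$, so that $\lambda\ge\lambda_0$. If $\lambda\le\lambda_{m-1}$, choose $i$ with $\lambda\le\lambda_i<2\lambda$. Then $\lambda_i\Phi\ge\boldsymbol\tau$, and the bound follows. Otherwise use $i=m-1$, for which $b_t(\lambda_i\Phi)=0$. For $\boldsymbol\tau=0$, use $0\le\tilde q_t\le q_t=b_t(0)$. □

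**Compare with composition.** Since $b_t\le2\,\mathrm{Bias}$, every query meets the bound of [21, Theorem 6.2] for the single table $\mathbf I$, up to a constant. Thus adding a `GROUP BY` clause does not increase the error bound for any one group beyond a constant. Since also $b_t\le\mathrm{Loss}_t$, each group gets its own best allowances, and its error bound is unaffected by heavy users who own nothing in it. To cover all groups at once, replace $\beta$ by $\beta/T$.

**Running time.** The function $F_{\boldsymbol\tau}$ is concave and is evaluated by one LP. Suppose a public bound $n$ on the number of users is known. Then no feasible $\mathrm{Sum}(\mathbf x_t)$ exceeds $M=n\lambda\varepsilon_{\max}$. By the slope argument above, restricting the density to $[-r,M+r]^T$ with $r=2\lambda\ln(T/\gamma)$ changes it by at most $\gamma$ in total variation. The privacy proof is unchanged.

Mangoubi and Vishnoi [18] sample from a density proportional to $e^{-f}$, for $f$ convex and $L$-Lipschitz on a cube of diameter $R$, within a pointwise factor $e^{\pm\zeta}$. Their expected cost is polynomial in the dimension, $LR$ and $\log(1/\zeta)$. So Algorithm 1 can be run in expected time polynomial in the input size, $n\varepsilon_{\max}$, $\log(1/\gamma)$ and $\log(1/\zeta)$. This adds $2\zeta$ to each privacy parameter and $\gamma+\zeta$ to the failure probability.

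## 5 ADAPTIVE QUERIES

Now, in round $t$, the analyst chooses a query and a noise scale $\lambda_t$ after seeing all earlier answers. Algorithm 1 no longer applies, because its first answer depends on the last query. The two direct extensions of single-owner accounting also fail.

*Example 5.1.* Let all allowances and values be $1$. Suppose users are charged only for values that are counted. On the queries of Example 4.1, deleting $u_0$ then changes every answer.

Suppose instead that users are charged for all their values. Let the first query contain $\{v,u_i\}$ for $i=1,\dots,T$, and let query $i+1$ contain only $\{u_i,u_i'\}$. With $v$ present, every $u_i$ is retired in the first round. Deleting $v$ changes all later answers. □

Our mechanism gives each user a public *capacity* $c(u)>0$ and a secret *price* $p(u)$, the fraction of that capacity charged so far. A value is charged to its owners at a rate $a_S$ that falls from $1$ to $0$ as their total price rises from $1$ to $3$. It also receives a *score* $\sigma_S\in[-1,1]$. A positive score favors counting the value, and a negative score favors omitting it.

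For weights $w_S$ and scores $\sigma_S$, define the cost of answering $y$ by
$$K_\sigma(y)=\min_{0\le z_S\le w_S}\Big\{\sum_S\big(z_S(\sigma_S)_-^2+(w_S-z_S)(\sigma_S)_+^2\big)+\Big|y-\sum_Sz_S\Big|\Big\}.\tag{5}$$
Here $z_S$ is the part of $w_S$ that is counted.

The function $K_\sigma$ is convex, and it attains its minimum $0$ at $y=\sum_{\sigma_S>0}w_S$. The coefficient of $z_S$ in the first sum is $-\sigma_S|\sigma_S|\in[-1,1]$, so the graph is explicit. It has slope $-1$ for $y\le0$. Then come segments of length $w_S$ and slope $-\sigma_S|\sigma_S|$, in increasing order of slope. After them the slope is $+1$.

> **Algorithm 2:** Price Filter
>
> **Input:** capacities $c(\cdot)$
>
> Set $p(u)=0$ for all $u$.
>
> **for** each query, with table $\mathbf I_t$ and noise scale $\lambda_t$, **do**
>
> 1. Set $w_S=\mathbf I_t(S)/\lambda_t$ for each $S$ with $\mathbf I_t(S)>0$.
> 2. Find the rates $a_S$ and new prices $p^+$ that satisfy
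> $$p^+(u)=p(u)+\frac{\sum_{S\ni u}w_Sa_S}{c(u)},\qquad a_S=\min\Big\{1,\ \tfrac12\Big(3-\sum_{u\in S}p^+(u)\Big)_+\Big\}.\tag{6}$$
> 3. Set $\sigma_S=\max\{4a_S-3,-1\}$ and $p\leftarrow p^+$.
> 4. Draw $Y$ with density proportional to $e^{-K_\sigma(y)}$, and **output** $\lambda_tY$.

The system (6) has exactly one solution, because it is the optimality condition for maximizing the strictly concave function
$$\sum_Sw_S(3a_S-a_S^2)-\frac12\sum_uc(u)\Big(p(u)+\frac{\sum_{S\ni u}w_Sa_S}{c(u)}\Big)^2$$
over $0\le a_S\le1$. Each round thus needs one convex quadratic program and one sort.

Call $S$ *covered in round $t$* if
$$\sum_{u\in S}\frac1{c(u)}\sum_{j\le t}\frac{\mathbf I_j[u]}{\lambda_j}\le1.$$
Let $\underline q_t$ be the sum of $\mathbf I_t(S)$ over these $S$, and let $q_t=\mathrm{Sum}(\mathbf I_t)$.

**Theorem 5.2.** *For any number of rounds and any number of owners per value, Algorithm 2 satisfies $\boldsymbol\rho$-zCDP with $\boldsymbol\rho(v)=1296\,c(v)$. In each round, conditioned on any history and for every $r\ge0$, its answer lies in $[\underline q_t-\lambda_tr,\ q_t+\lambda_tr]$ with probability at least $1-e^{-r}$.*

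Suppose values have at most $\ell$ owners and all rounds use the same $\lambda$. Then $S$ is covered whenever each owner $u$ has contributed at most $\lambda c(u)/\ell$ so far. This gives the noise scale $O(\ell\tau/\rho)$ stated in the introduction. We have not optimized the constants.

### 5.1 The Cost of One Answer

Let $P_\sigma$ be the distribution with density proportional to $e^{-K_\sigma}$.

**Lemma 5.3.** *Fix the weights, and let $\sigma,\sigma'$ be two score vectors. Partition the sets on which they differ into classes $\mathcal A$ and $\mathcal B$, and put*
$$\eta^2=\sum_{S\in\mathcal A}w_S(\sigma_S-\sigma'_S)^2,\qquad\mu=2\sum_{S\in\mathcal B}w_S|\sigma_S-\sigma'_S|.$$
*Then $P_\sigma$ and $P_{\sigma'}$ are $\big(\eta^2+2(2\eta+\mu)^2\big)$-close.*

*Proof.* By symmetry it suffices to bound one direction. Let $\sigma''$ equal $\sigma'$ on $\mathcal A$ and $\sigma$ elsewhere. Write $K,K',K''$ for the three cost functions.

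*Comparing the costs.* For fixed $z$ and $y$, the expression minimized in (5) is the squared Euclidean norm of the vector with entries
$$\sqrt{z_S}\,(\sigma_S)_-,\qquad\sqrt{w_S-z_S}\,(\sigma_S)_+,\qquad\sqrt{|y-\textstyle\sum_Sz_S|}.$$
Passing from $\sigma$ to $\sigma''$ moves this vector by at most $\eta$. Passing from $\sigma''$ to $\sigma'$ changes the expression by at most $\mu$. Minimizing over $z$ gives $|\sqrt K-\sqrt{K''}|\le\eta$ and $|K''-K'|\le\mu$. Therefore $h=K'-K$ satisfies
$$-(2\eta\sqrt K+\mu)\le h\le2\eta\sqrt K+\mu+\eta^2.$$
Put $g=\min\{h,\,2\eta\sqrt K+\mu\}$. Then $g\le h\le g+\eta^2$ and $|g|\le2\eta\sqrt K+\mu$.

*The cost has an exponential tail.* Let $Y\sim P_\sigma$ and $Z=\int e^{-K}$. For $x\ge0$, let $L(x)$ be the length of the interval $\{K\le x\}$. Since $K$ is convex with minimum $0$, the function $L$ is concave, so its derivative $L'$ is non-increasing. Hence
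$$\Pr[K(Y)>r]=\frac1Z\int_r^\infty e^{-x}L'(x)\,dx\le\frac{e^{-r}}Z\int_0^\infty e^{-x}L'(x)\,dx\le e^{-r}.$$
So $\mathbb E[K(Y)^j]\le j!$ for all integers $j\ge0$. With $b=2\eta+\mu$, Minkowski's inequality gives $\mathbb E[g(Y)^{2j}]\le b^{2j}j!$.

Write $g$ for $g(Y)$, and let $\bar g$ be an independent copy. By Jensen's inequality and $(2j)!\ge2^j(j!)^2$, for every real $\xi$,
$$\mathbb Ee^{\xi(g-\mathbb Eg)}\le\mathbb Ee^{\xi(g-\bar g)}\le\sum_{j\ge0}\frac{(2b\xi)^{2j}j!}{(2j)!}\le e^{2b^2\xi^2}.$$

*The divergence.* The density ratio is $P_\sigma/P_{\sigma'}=e^h\cdot\mathbb Ee^{-h}$. Therefore
$$\begin{aligned}D_\alpha(P_\sigma\|P_{\sigma'})&=\frac{\ln\mathbb Ee^{(\alpha-1)h}}{\alpha-1}+\ln\mathbb Ee^{-h}\\&\le\big(\eta^2+\mathbb Eg+2b^2(\alpha-1)\big)+\big(-\mathbb Eg+2b^2\big)\ \le\ \alpha(\eta^2+2b^2).\qquad\square\end{aligned}$$

### 5.2 The Size of the Cascade

Fix a user $v$, a database, and a sequence of queries and noise scales. The *shadow run* is Algorithm 2 on the same tables, except that the initial price of $v$ is $3$. We mark its quantities with primes.

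In the shadow run, every $S\ni v$ has $a'_S=0$ and $\sigma'_S=-1$. These sets charge nobody. By the uniqueness in (6), all other rates are those obtained after deleting all values of $v$.

A set with score $-1$ also has no effect on (5). Counting $z_S$ of it costs $z_S$ and lowers the last term by at most $z_S$. Hence *the shadow run has the same answer distributions as the run with all values of $v$ deleted*. Deleting a user has become a change in one coordinate of the initial state.

In a given round, write
$$d=p-p',\qquad d^+=p^+-p'^+,\qquad\Delta_S=\sum_{u\in S}d^+(u).$$
Initially $d(v)=-3$, and $d$ vanishes elsewhere.

**Lemma 5.4.** *In every round, $a_S=a'_S$ whenever $\Delta_S=0$, and*
$$(a'_S-a_S)\Delta_S\ge\tfrac18(\sigma_S-\sigma'_S)^2.\tag{7}$$
*Moreover, let $\Psi$ be convex with $\Psi(0)=0$, and let $\psi(x)$ be a subgradient of $\Psi$ at $x$. Then*
$$\sum_uc(u)\big(\Psi(d(u))-\Psi(d^+(u))\big)\ge\sum_Sw_S(a'_S-a_S)\sum_{u\in S}\psi(d^+(u)).\tag{8}$$

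*Proof.* By (6), the rate is a non-increasing, $\frac12$-Lipschitz function of the total new price. So $(a'_S-a_S)\Delta_S\ge2(a'_S-a_S)^2$. Since $|\sigma_S-\sigma'_S|\le4|a_S-a'_S|$, the first two claims follow.

By convexity, the left side of (8) is at least $\sum_u\psi(d^+(u))\,c(u)\,(d(u)-d^+(u))$. By (6),
$$c(u)\,(d(u)-d^+(u))=\sum_{S\ni u}w_S(a'_S-a_S).$$
Exchanging the two sums gives (8). □

The next lemma uses the supermartingale argument of Feldman and Zrnic [12].

**Lemma 5.5.** *Suppose that, for every database and every sequence of queries and noise scales, the real and shadow answers in round $t$ are $\rho_t$-close. Suppose also that $\rho_t$ does not depend on later rounds and that $\sum_t\rho_t\le\rho^*$. Then the transcripts on any two neighbors on $v$ are $4\rho^*$-close.*

*Proof.* Fix the analyst's coins. The prices depend only on the tables and noise scales. So, for a fixed database, $\rho_t$ is determined by the answers before round $t$.

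Let $\Lambda_t$ be the likelihood ratio of the first $t$ answers, real over shadow. Under the real run,
$$\Lambda_t^{\alpha-1}\exp\Big(-\alpha(\alpha-1)\sum_{j\le t}\rho_j\Big)$$
is a supermartingale starting at $1$. Hence $\mathbb E\Lambda_t^{\alpha-1}\le e^{\alpha(\alpha-1)\rho^*}$. The other direction is identical, so the real and shadow transcripts are $\rho^*$-close.

By (2), two neighbors on $v$ have the same tables once the values of $v$ are deleted. They therefore have the same shadow transcript distribution, and Lemma 3.3 applies with $k=2$. □

*Proof of Theorem 5.2.* For privacy, take $\Psi(x)=x^2/2$ in Lemma 5.4. The inner sum in (8) is then $\Delta_S$. The potential $\sum_uc(u)\Psi(d(u))$ starts at $9c(v)/2$ and is never negative. Summing (8) over the rounds and using (7), we get
$$\sum_t\sum_Sw_S(\sigma_S-\sigma'_S)^2\le36\,c(v).$$
Apply Lemma 5.3 in each round with $\mathcal B=\emptyset$. It gives $\rho_t=9\eta_t^2$, so $\sum_t\rho_t\le324\,c(v)$. Lemma 5.5 completes the privacy proof.

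For utility, note that all rates are at most $1$. So a set covered in round $t$ has total new price at most $1$, and its score is $1$. Thus $K_\sigma$ has slope $-1$ below $\underline q_t/\lambda_t$ and slope $+1$ above $q_t/\lambda_t$. The probability that $Y$ falls more than $r$ outside this interval is $e^{-r}$ times the probability that it falls outside at all. □

## 6 ADAPTIVE QUERIES WITH TWO OWNERS

Theorem 5.2 permits capacities proportional to $\boldsymbol\rho(u)$, whereas single-owner accounting permits $\sqrt{\boldsymbol\rho(u)}$. The difference matters for conservative users. We now nearly remove it for data such as edges, messages and sales. The algorithm is unchanged.

With two owners, the cascade behaves like a diffusion. Its total mass never grows, and it spreads out whenever it affects an answer. We bound its concentrated part through $\mu$ in Lemma 5.3 and its diffuse part through $\eta$.

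**Theorem 6.1.** *Suppose every permitted query has at most two owners per value on every database. Then Algorithm 2 satisfies $\boldsymbol\rho$-zCDP with*
$$\boldsymbol\rho(v)=O\Big(c(v)^2\ln\big(1+3/c(v)\big)\Big).$$
*In particular, any specification $\boldsymbol\rho\le1$ is met by the capacities $c(u)=\kappa\sqrt{\boldsymbol\rho(u)/\ln(e/\boldsymbol\rho(u))}$, for an absolute constant $\kappa>0$. The utility guarantee is that of Theorem 5.2.*

*Proof.* Let $\theta=c(v)$. For a set $S$, let $x$ and $y$ be the values of $d^+$ at its owners, with $y=0$ if there is only one owner. Put $M_S=\max\{|x|,|y|\}$. For any odd function $\psi$,
$$\Delta_S=x-(-y),\qquad\sum_{u\in S}\psi(d^+(u))=\psi(x)-\psi(-y).$$
So the term of $S$ on the right of (8) is $w_S(a'_S-a_S)\Delta_S$ times a difference quotient of $\psi$ on $[-M_S,M_S]$. The term is zero if $\Delta_S=0$. This is the only step that needs two owners.

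First take $\Psi(x)=|x|$ and $\psi=\mathrm{sign}$. All difference quotients are non-negative, so in every round
$$\sum_uc(u)\,|d^+(u)|\le3\theta.\tag{9}$$

Next take $\psi(x)=\mathrm{sign}(x)\ln(1+|x|/\theta)$ and $\Psi(x)=\int_0^x\psi$. Then $\Psi\ge0$ and $\Psi(-3)\le3\ln(1+3/\theta)$. The difference quotients are at least $1/(\theta+M_S)$. For round $t$, define
$$G_t=\sum_S\frac{w_S(\sigma_S-\sigma'_S)^2}{\theta+M_S}.$$
Summing (8) over the rounds and using (7) gives
$$\sum_tG_t\le24\,\theta\ln(1+3/\theta).\tag{10}$$

Now fix a round. Among the sets with $\sigma_S\ne\sigma'_S$, let $\mathcal A$ contain those with $M_S\le\theta$, and let $\mathcal B$ contain the rest. Then $\eta_t^2\le2\theta G_t$.

To bound $\mu_t$, observe that $\sum_{S\ni u}w_Sa_S\le3c(u)$ for every $u$. Indeed, if this sum is positive, then (6) forces $p^+(u)<3$. The same bound holds in the shadow run.

Every $S\in\mathcal B$ has a score above $-1$ in at least one run, so $a_S+a'_S>\frac12$. Therefore $\sum_{S\in\mathcal B,\,S\ni u}w_S\le12\,c(u)$. Together with (9), this gives
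$$\sum_{S\in\mathcal B}w_S(\theta+M_S)\le2\sum_{S\in\mathcal B}w_SM_S\le24\sum_uc(u)\,|d^+(u)|\le72\,\theta.$$
By the Cauchy–Schwarz inequality, $\mu_t^2\le4\cdot72\,\theta G_t=288\,\theta G_t$. Lemma 5.3 now applies with
$$\rho_t=\eta_t^2+2(2\eta_t+\mu_t)^2\le17\eta_t^2+4\mu_t^2\le1186\,\theta G_t.$$
The privacy bound follows from (10) and Lemma 5.5.

For the stated capacities with $\kappa\le1$, we have $\ln(1+3/c(u))\le(1+\ln(4/\kappa))\ln(e/\boldsymbol\rho(u))$. The privacy parameter of $u$ is then $O(\kappa^2\ln(4/\kappa))\cdot\boldsymbol\rho(u)$, which is at most $\boldsymbol\rho(u)$ for small enough $\kappa$. □

## 7 EXTENSIONS

### 7.1 Dealing with General Monotone Queries

If running time is ignored, likelihood truncation is not limited to sums. Let $Q_1,\dots,Q_T$ be any real-valued queries that never increase when data is deleted, such as distinct counts, maxima of non-negative values, or matching sizes. For a database $\mathbf D$ and a set $R$ of its users, let $\mathbf D-R$ be the result of deleting all data with an owner in $R$. Call $u$ *light* if
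$$\sum_t\big(Q_t(\mathbf D-R)-Q_t(\mathbf D-(R\cup\{u\}))\big)\le\boldsymbol\tau(u)\quad\text{for all }R.$$
Let $H$ be the set of users who are not light. Run Algorithm 1 with (3) replaced by
$$F_{\boldsymbol\tau}(\mathbf y)=\min_R\Big\{\sum_t\min\{y_t,Q_t(\mathbf D-R)\}+\sum_{u\in R}\boldsymbol\tau(u)\Big\}.\tag{11}$$

**Theorem 7.1.** *If $\boldsymbol\tau\le\lambda\Phi$, this mechanism satisfies $\Phi$-PDP. For every $t$ and $r\ge0$, with probability at least $1-e^{-r/(2\lambda)}$,*
$$Q_t(\mathbf D-H)-r\le Y_t\le Q_t(\mathbf D)+r.$$

*Proof.* Taking $R=\emptyset$ shows that the density is integrable. For privacy we verify (4). Its first inequality follows from monotonicity. For the second, take a minimizer $R$ for the smaller neighbor $\mathbf D'$, and use $R\cup\{v\}$ for $\mathbf D$. The database $\mathbf D-(R\cup\{v\})$ is contained in $\mathbf D'-R$, and the extra cost is at most $\boldsymbol\tau(v)$.

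For utility, removing a light user from $R$ never increases the expression in (11). So the minimum may be restricted to $R\subseteq H$. Each remaining expression has slope $1$ in $y_t$ below $Q_t(\mathbf D-H)$, and slope $0$ above $Q_t(\mathbf D)$. The conditional log-density of $Y_t$ thus has slopes $1/(2\lambda)$ and $-1/(2\lambda)$ on these two rays, which gives the claim. □

### 7.2 Optimality of the Noise

A standard group privacy argument gives the lower bounds quoted in the introduction.

**Proposition 7.2.** *Let $\rho\le1$. Consider a $\rho$-zCDP mechanism for one query with one owner per value, over an infinite user universe. Suppose its error exceeds $3\lambda$ with probability at most $e^{-3}$ whenever all contributions are at most $\tau$. Then $\lambda\ge\tau/(11\sqrt\rho)$.*

*Proof.* Compare the empty table with one in which $k=\lceil7\lambda/\tau\rceil$ users each own $\tau$. The sums differ by at least $7\lambda$, so the outputs have total variation distance at least $1-2e^{-3}>0.9$. By Lemma 3.3 with $\alpha\to1$ and Pinsker's inequality, $k^2\rho\ge1.62$. This forces $k\ge2$, so $k\le14\lambda/\tau$, and the claim follows. □

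The bound for pure DP follows by setting $\rho=\varepsilon^2/2$.

## 8 CONCLUSION AND FUTURE DIRECTIONS

We have shown that users can be charged according to their own contributions even when values are jointly owned. For fixed workloads this costs a factor of two under pure PDP. For adaptive queries under zCDP, the cost is independent of the length of the interaction and the size of the database.

Three questions about the adaptive setting remain open. First, with three or more owners, our upper and lower bounds differ by a factor $O(\ell/\sqrt\rho)$. Second, our filter satisfies zCDP, and we do not know whether its guarantee can be achieved under pure PDP. Third, we charge users for the sum of their contributions, while the single-owner filter of [12] charges for the sum of their squares. Matching it would help users whose data is spread thinly over many queries.
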